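# How Many Cases per Decision-maker? Minimax Learning with Selectively Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much data is needed to learn a classifier when labels are revealed selectively by $J$ decision-makers who handle $n$ cases each. The instrumental variable bounds for this problem are maxima over decision-makers, and existing learning guarantees assume that these maxima can be estimated. We determine when they can. Suppose that a fraction $\alpha$ of the decision-makers attains each bound at each feature value. With unlimited decision-makers and arbitrary decision rules, we compute the minimax excess risk exactly. It decays like $n^{-2}$ in every dimension. For labeling probabilities that are linear in $d$ features, we find the minimax rate jointly in $n,J,d$ and $\alpha$. When caseloads are much smaller than $d$, we also find the exact limit, which drops in a sequence of sharp steps as $J$ grows. Finally, for monotone decision-makers, a reweighted empirical risk minimizer learns any VC class without a nuisance model, at the optimal rate once $J$ is polynomially large.

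## 1 Introduction

A lender learns whether an applicant repays only if the loan is granted. A court learns whether a defendant returns only if the defendant is released. The people who make these decisions use information that is never recorded, so the labeled cases can differ from the others in unknown ways.

Random assignment of cases to several decision-makers offers a remedy. Chen, Li and Mao (2025) treat the assignment as an instrumental variable (IV), derive bounds on the class probabilities, and learn a classifier that minimizes the resulting worst-case risk. Each bound is a maximum, over decision-makers, of a regression function. Their guarantee assumes that weights built from these maxima can be estimated at a polynomial rate in the total sample size.

This leaves open how much the data can actually deliver. A large dataset often consists of many decision-makers with modest caseloads. Fitting a $d$-dimensional regression for one of them to accuracy $\varepsilon$ takes about $d/\varepsilon^2$ cases. **Can many decision-makers make up for small caseloads, even when no individual decision rule can be estimated?**

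**Main Contributions** We answer this question with matching upper and lower bounds.

In Section 4 we compute the exact value of $n$ cases per decision-maker when $J$ is unlimited. Excess risk $\varepsilon$ requires a caseload of order $\log(1/\alpha)/\sqrt\varepsilon$, whatever the features and decision rules.

In Section 5 we find how many decision-makers are needed to realize this value in a $d$-dimensional linear model. If $n\asymp d^{b}$ with $0<b<1$ and $J\asymp d^{a}$, then, away from the transition points, the data are worth exactly as much as infinitely many decision-makers with $\lfloor a/(1-b)\rfloor$ cases each.

In Section 6 we give an algorithm that attains the minimax rate at every caseload without knowing $\alpha$. We then show that monotonicity, which does not tighten the IV bounds, changes the cost of learning them. At a fixed, sufficient caseload it reduces the required number of decision-makers from $d^{\Omega(1/\sqrt\varepsilon)}$ to $O(d)$. All proofs are in the appendices.

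**Notations** We write $[J]=\{1,\dots,J\}$, $x\wedge y=\min\{x,y\}$ and $x^+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants. The Chebyshev polynomial of degree $m$ is $T_m$, and $g_m(u)=T_m(1+2u)$.

## 2 Related Work

**Selective Labels and IV Bounds** Lakkaraju et al. (2017) and Kleinberg et al. (2018) evaluate predictions on the cases of the most lenient judges, a technique called contraction. Arnold et al. (2022) extrapolate in leniency. Rambachan et al. (2022) and Liu et al. (2026) bound predictive performance. The IV bounds go back to Manski (1990), and Chernozhukov et al. (2013) and Levis et al. (2023) study inference on such bounds. Pu and Zhang (2021), Chen, Li and Mao (2025) and Hruza et al. (2026) learn decision rules from estimated bounds. We study the best possible accuracy of this step when the instrument takes many values, each observed only a few times.

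**Designs with Many Decision-makers** Leave-out estimates of leniency are standard in linear IV analysis (Angrist et al., 1999; Goldsmith-Pinkham et al., 2025). Hounyo (2026) shows that errors in ranking judges affect specification tests. Our weights in Section 6.2 are a nonlinear form of leave-out leniency.

**Moment Methods** The closest technical work is Carpentier et al. (2021). They estimate the smallest of $J$ Gaussian means when a fraction $\alpha\le1/2$ attains it, and obtain the rate $\log^2(1/\alpha)/\log^{3/2}J$. Inverting Chebyshev tests is their approach, and the exponent $3/2$ in our large-caseload regime is their exponent. Their model has neither features nor caseloads. Our exact constants, the regimes with fewer cases than dimensions, and the model-free learner have no counterpart there.

Moments of a population of binomial parameters are used by Vinayak et al. (2019) and Kline and Walters (2021). Li and Yang (2026) use product moments of random functions to study recalibration. Moment-matching lower bounds are classical (see Wu and Yang, 2019), as is the use of Chebyshev polynomials to locate the edge of a spectrum (Kaniel, 1966). Our U-statistics follow Robins et al. (2008) and Kong and Valiant (2018).

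## 3 Problem Formulation

Each decision-maker $z\in[J]$ receives $n$ cases, and all cases are independent. A case has observed features $X$, unobserved features $U$, and a true label $Y^\star\in[K]$, where $K\ge2$. Assignment is random, so the law of $(X,U,Y^\star)$ does not depend on $z$. The decision-maker chooses $D\in\{0,1\}$ by a possibly randomized rule of $(X,U)$. We observe $z$, $X$, $D$ and $Y$, where $Y=Y^\star$ if $D=1$ and $Y=\mathrm{NaN}$ otherwise.

### 3.1 The Learning Target

Define the class probabilities, the labeling probabilities and the IV lower bounds by
$$\eta_k(x)=\mathbb P(Y^\star=k\mid x),\qquad p_{zk}(x)=\mathbb P(Y=k\mid x,z),\qquad l_k(x)=\max_z p_{zk}(x).$$
We measure a possibly randomized classifier $t$ by
$$\mathcal E(t)=\mathbb E\big[\max_k l_k(X)-l_{t(X)}(X)\big].$$
Let $\overline{\mathcal R}(t)$ be the worst-case excess risk of Chen, Li and Mao, with their default prior bounds $0$ and $1$.

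**Lemma 3.1.** *The class probabilities compatible with $(p_{zk})$ are the probability vectors $\eta\ge l$. The quantity $\mathcal E(t)$ is the worst-case error rate of $t$ minus the smallest possible worst-case error rate, and*
$$\mathcal E(t)\le\overline{\mathcal R}(t)-\min_{t'}\overline{\mathcal R}(t')\le2\mathcal E(t).$$
*If $\sum_kl_k=1$, then $\eta=l$ is point identified and $\mathcal E(t)$ is the ordinary excess risk over the Bayes classifier.*

The lower bounds in Theorems 4.1, 5.2 and 6.1 use only point-identified instances. They therefore do not depend on how one chooses to handle ambiguity.

### 3.2 Coverage

A bound attained by one decision-maker is harder to find than a bound attained by many. Let $q_k(x)$ be the $\lceil\alpha J\rceil$-th largest of $p_{1k}(x),\dots,p_{Jk}(x)$, and put
$$\Gamma_\alpha=\mathbb E\sum_k\big[l_k(X)-q_k(X)\big].$$
An instance has *coverage* $\alpha$ if $\Gamma_\alpha=0$. The decision-makers who attain a bound may change with $x$ and $k$, and every instance has coverage $1/J$. We use coverage to index minimax risks. Our finite-sample upper bounds do not require exact ties.

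## 4 Identification from Finite Caseloads

We first let $J$ be unlimited. Decision-makers $Z$ are drawn independently from a population, and the analyst knows the joint law $Q$ of one decision-maker's $n$ records. The features lie in a Euclidean space, and $p_{zk}(x)$ is only assumed jointly measurable. Here $l_k(x)$ is the essential supremum of $p_{Zk}(x)$, and coverage means $\mathbb P_Z(p_{Zk}(x)=l_k(x))\ge\alpha$ for all $k$ and almost all $x$.

For $\alpha\in(0,1)$ and $m\ge1$, define
$$\tau_\alpha(m)=\sinh^2\!\Big(\frac{\operatorname{arccosh}\alpha^{-1/2}}{m}\Big),\qquad \Psi_\alpha(m)=\max_{b\in[K]}\Big(1-\frac1b\Big)\frac{\tau_\alpha(m)}{b+\tau_\alpha(m)}.$$

**Theorem 4.1 (Value of $n$ Cases).** *Over all maps $Q\mapsto t_Q$ to randomized classifiers, and all instances with coverage $\alpha$,*
$$\inf\ \sup\ \mathcal E(t_Q)=\Psi_\alpha(n).$$

For fixed $K$ and $\alpha$,
$$\Psi_\alpha(m)\sim\frac{\operatorname{arccosh}^2(\alpha^{-1/2})}{4m^2}\qquad(m\to\infty).\tag{1}$$
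The loss thus decays like $n^{-2}$, although each decision-maker's labeling rate is known only to order $n^{-1/2}$. For $K=2$ and $\alpha=0.1$ the values are as follows.

| $n$ | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $\Psi_{0.1}(n)$ | 0.409 | 0.175 | 0.086 | 0.032 | 0.008 | 0.002 |

The law $Q$ determines the first $n$ moments of $p_{Zk}(x)$, even if no two cases share a feature value. These moments show that lenient decision-makers exist at $x$ without revealing who they are.

## 5 Exact Minimax Risk with Finitely Many Decision-makers

We return to finite $J$. Rates now require a restriction on the labeling probabilities.

**Assumption 5.1 (Linear Labeling Probabilities).** Each $p_{zk}$ is a linear function of a known feature map $\phi(x)$. The matrix $\Sigma=\mathbb E\,\phi(X)\phi(X)^\top$ is known and invertible, and $\phi(x)^\top\Sigma^{-1}\phi(x)\le d$ for all $x$, where $d$ is a positive integer.

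The coefficients may differ arbitrarily across decision-makers, and $\eta$ need not be linear. The basic example is a feature with $d$ equally likely values, for which every function is linear. Knowledge of $\Sigma$ concerns only unlabeled features.

Let $\mathfrak M$ be the minimax value of $\mathbb E\,\mathcal E(\hat t)$ over instances with coverage $\alpha$, for the least favorable feature distribution and feature map satisfying Assumption 5.1.

**Unbiased Estimation of Polynomials** Fix $x$ and $k$, and set
$$\xi_{zi}=\phi(x)^\top\Sigma^{-1}\phi(X_{zi})\,\mathbb I\{Y_{zi}=k\}.\tag{2}$$
Then $\mathbb E\xi_{zi}=p_{zk}(x)$, $\mathbb E\xi_{zi}^2\le d$ and $|\xi_{zi}|\le d$. For $f(p)=\sum_{j\le n}c_jp^j$, define
$$U_z[f]=\sum_jc_j\binom nj^{-1}\sum_{i_1<\dots<i_j}\xi_{zi_1}\cdots\xi_{zi_j}.$$
This is unbiased for $f(p_{zk}(x))$, even when $n<d$. The accuracy of its average over $z$ is governed by
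$$N_m=J\binom nm d^{-m},\qquad\text{with }N_{n+1}=0.$$
In the basic example, $N_m$ is the expected number of sets of $m$ cases that share a decision-maker and a given feature value.

**Theorem 5.2 (Exact Minimax Risk).** *Let $1\le m\le n$ and $\delta\in(0,1]$. Put $\alpha_-=\alpha/(1+\delta)$ and $\alpha_+=\alpha(1+\delta)$, and suppose $\alpha_+<1$. Then*
$$\Psi_{\alpha_+}(m)\Big(1-N_{m+1}-2Ke^{-2\delta^2\alpha^2J}\Big)\le\mathfrak M\le\Psi_{\alpha_-}(m)+\delta\tau_{\alpha_-}(m)+\frac{K(20/\delta)^{2m+2}}{J\wedge N_m}.$$
*Without coverage, the same learner satisfies the upper bound with $\Gamma_\alpha$ added.*

**Corollary 5.3 (Phase Transitions).** *Fix $K$ and $\alpha\in(0,1)$. Let $J\to\infty$, with $n$ and $d$ allowed to vary.*

1. *If $N_m\to\infty$ and $N_{m+1}\to0$ for a fixed $m\ge1$, then $\mathfrak M\to\Psi_\alpha(m)$.*
2. *Let $m_*=\max\{m:N_m\ge1\}$. If $n=o(d\log J)$ and $m_*\to\infty$, then $\mathfrak M\sim\Psi_\alpha(m_*)$.*

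For example, let $n\asymp d^b$ with $0<b<1$, and let $J\asymp d^a$. If $a/(1-b)$ exceeds one and is not an integer, then
$$\mathfrak M\longrightarrow\Psi_\alpha\Big(\Big\lfloor\frac a{1-b}\Big\rfloor\Big).$$
Between two steps, multiplying $J$ by a power of $d$ does not change the limit. Each step costs a further factor $d/n$ in the number of decision-makers.

**Discussions** Any fixed accuracy is therefore attainable with a bounded caseload and polynomially many decision-makers. This conclusion fails if linear dimension is replaced by entropy. The following result uses the familiar orthogonality of parities (Blum et al., 1994).

**Proposition 5.4.** *Let $\varepsilon=\frac13\wedge\sqrt{d/(72n)}$ and $2\le J\le e^{d/2}/5$. There are a feature distribution and a class $\mathcal F$ of at most $2^{d+2}$ functions with the following property. Every learner has $\mathbb E\,\mathcal E(\hat t)\ge\varepsilon/4$ on some instance with coverage $1/3$ and all $p_{zk}\in\mathcal F$.*

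## 6 Rate-optimal Learning

In this section $J\ge4$, $\alpha\in[1/J,1/4]$, $A=\log(1/\alpha)$ and $L=\log J$. With $\lambda=n/d$, define
$$M=M(n,d,L)=\begin{cases}n\wedge\dfrac{L}{\log(eL/\lambda)},&\lambda\le L,\\[2mm](\lambda L^3)^{1/4},&\lambda>L.\end{cases}$$
In both cases $M\le n$. For $d=1$, the inequality $\log(ey)\le y$ gives $M^2=\sqrt n\,(n\wedge L)^{3/2}$.

### 6.1 Optimal Weights for Cost-sensitive Learning

> **Algorithm 1 (Bound Estimation).** The input is independent variables $\xi_{zi}$, identically distributed within each $z$, with means in $[0,1]$, $\mathbb E\xi_{zi}^2\le d$ and $|\xi_{zi}|\le d$.
>
> 1. Set $m=\lfloor M/40\rfloor$ and $h=1\wedge\sqrt{L/\lambda}$. If $m=0$, return $0$.
> 2. Let $\tilde l$ be $\max_zn^{-1}\sum_i\xi_{zi}$, clipped to $[0,1]$.
> 3. For $\theta\in\Theta=\{0,1/m^2,2/m^2,\dots,1\}$, compute $\hat F(\theta)=J^{-1}\sum_zU_z[g_m(\cdot-\theta)]$.
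> 4. Return the largest element $\hat l$ of $\{(\tilde l-3h)^+\}\cup\{\theta\in\Theta:|\theta-\tilde l|\le3h,\ \hat F(\theta)>2\}$.

Apply Algorithm 1 to (2) to obtain $\hat l_k(x)$, and let $\hat t(x)\in\arg\max_k\hat l_k(x)$. This learner does not use $\alpha$.

**Theorem 6.1 (Minimax Rate).** *Under Assumption 5.1, for every instance and every $\alpha\in[1/J,1/4]$,*
$$\mathbb E\,\mathcal E(\hat t)\le\mathbb E\sum_k|\hat l_k(X)-l_k(X)|\le\Gamma_\alpha+CK\Big(1\wedge\frac{A^2}{M^2}\Big).$$
*Conversely, $\mathfrak M\ge c\,(1\wedge A^2/M^2)$.*

For fixed $K$, the theorem also gives the minimax $L_1$ error for the weights $w_k$ in the cost-sensitive algorithm of Chen, Li and Mao. These weights are Lipschitz in $l$ by (3) below. In the other direction, $\arg\min_k\hat w_k$ has excess risk at most $\mathbb E\|\hat w-w\|_1$. Since $M^2\le\sqrt nL^{3/2}$, a weight error that is polynomially small in $nJ$ is possible uniformly only if the caseload itself grows polynomially in $nJ$.

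### 6.2 Ordered Decision-makers

We now drop Assumption 5.1, so the feature distribution and the labeling probabilities are unknown and unrestricted. Let $\mathcal H$ be a countable class of classifiers whose graphs $\{(x,y):y=t(x)\}$ have VC dimension at most $v$, where $v\ge1$. Define
$$\pi_z=\mathbb P(D=1\mid z),\qquad\bar l=\mathbb E\sum_kl_k(X),\qquad\Delta_z=\bar l-\pi_z\ge0.$$
Under monotonicity (Imbens and Angrist, 1994), the sets of cases that different decision-makers would label are nested. Then $\bar l=\max_z\pi_z$, and $\Delta_z$ is the shortfall in leniency of decision-maker $z$.

> **Algorithm 2 (Leniency-weighted Learning).** The input includes $\mathcal H$, $\alpha$ and $\varepsilon$. Take three disjoint parts of size $n'=\lfloor n/3\rfloor$ from each caseload.
>
> 1. Run Algorithm 1 with $d=1$ on the decisions $D$ in the first parts. Set $\theta=\hat l-2\varepsilon$.
> 2. Set $m=\lceil\varepsilon^{-1/2}\log(16/\alpha)\rceil$ and $\omega(u)=(g_m(u)-1)/u$. Compute $\Omega_z=U_z[\omega(\cdot-\theta)]$ from the decisions in the second part.
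> 3. Return $\hat t\in\mathcal H$ maximizing $\sum_z\Omega_z\sum_i\mathbb I\{Y_{zi}=t(X_{zi})\}$, where $i$ runs over the third part.

**Theorem 6.2 (Learning without a Nuisance Model).** *Suppose $\Lambda=\log(J/v)\ge28A$ and*
$$\frac{CA^2}{\sqrt n\,(n\wedge\Lambda)^{3/2}}\le\varepsilon\le1.$$
*If at least $\alpha J$ decision-makers have $\Delta_z\le\varepsilon$, then with probability at least $1-C(v/J)^{1/8}$,*
$$\mathcal E(\hat t)-\inf_{t\in\mathcal H}\mathcal E(t)\le14\varepsilon.$$
*Conversely, for every learner there is a monotone instance without features, with at least $\alpha J$ decision-makers having $\Delta_z=0$, on which with probability at least $1/4$*
$$\mathcal E(\hat t)\ge c\Big(1\wedge\frac{A^2}{\sqrt n\,(n\wedge L)^{3/2}}\Big).$$

The two rates agree when $J\ge v^2$ or $n\le\Lambda$. Features then have no effect on the rate.

To compare with Section 5, take $d$ equally likely feature values and let $\mathcal H$ contain all classifiers, so that $v=d$. Fix $\alpha$, a small accuracy $\varepsilon$ and a sufficiently large caseload. Monotone instances can be learned with $J=O(d)$. General instances need $J=d^{\Omega(1/\sqrt\varepsilon)}$ by Theorem 5.2. Monotonicity thus has substantial statistical value, although it does not narrow IV bounds on a mean (Heckman and Vytlacil, 2001).

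## 7 Conclusion

We determined how caseloads, decision-makers and features trade off in learning from selective labels. A caseload of order $\log(1/\alpha)/\sqrt\varepsilon$ is necessary, and it is sufficient when there are enough decision-makers. The number needed is linear in the dimension for monotone rules and polynomial for linear labeling probabilities. For general classes it can be exponential.

We assumed equal caseloads and fully random assignment, and the linear model uses a known matrix $\Sigma$. The constants in Section 6 are not optimized. The exact constant remains open at the transition points and when $n$ is at least of order $d\log J$.

## A Supplements for Identification

### A.1 Proof of Lemma 3.1

Random assignment gives $p_{zk}\le\eta_k$. Conversely, any probability vector $\eta\ge l$ is realized by taking $U=Y^\star$ and $\mathbb P(D=1\mid x,U=k,z)=p_{zk}(x)/\eta_k(x)$, with $0/0=0$. In particular, any nonnegative array with $\sum_kl_k\le1$ defines an instance. The worst-case error of $t$ is $1-\mathbb E\,l_{t(X)}(X)$, which gives the interpretation of $\mathcal E$.

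The upper bounds of Chen, Li and Mao are $\min_z(1-\sum_{j\ne k}p_{zj})\ge1-\sum_{j\ne k}l_j$, so they add no constraint. With $s=1-\sum_jl_j$, we have $\overline{\mathcal R}(t)=\mathbb E\,w_{t(X)}(X)$, where
$$w_k=\max_{\eta\ge l}\big(\max_j\eta_j-\eta_k\big)=\big(s+\max_{j\ne k}l_j-l_k\big)^+.\tag{3}$$
Order the classes so that $l_1\ge l_2\ge\cdots$. For $k\ne1$,
$$w_k-w_1=(l_1-l_k)+s\wedge(l_1-l_2).$$
This lies between $l_1-l_k$ and $2(l_1-l_k)$. The last claim is immediate. ∎

### A.2 Two Extremal Problems

The polynomial $g_m$ takes values in $[-1,1]$ on $[-1,0]$, increases strictly on $[0,\infty)$, and satisfies $g_m(\sinh^2s)=\cosh2ms$. Hence
$$g_m(\tau_\alpha(m))=2/\alpha-1,\qquad g_m(r)\ge\tfrac12e^{m\sqrt r}\quad(0\le r\le1).\tag{4}$$
Let $P$ be a random variable in $[0,l]$ with $\mathbb P(P\ge q)\ge\alpha$. For $\rho>0$ and $\theta\le\rho$, it follows that
$$\mathbb E\,g_m\Big(\frac{P-\theta}\rho\Big)\ \begin{cases}\le1&\text{if }\theta\ge l,\\ \ge\alpha\big[1+g_m\big(\frac{q-\theta}\rho\big)\big]-1&\text{if }\theta\le q.\end{cases}\tag{5}$$

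**Lemma A.1.** *Let $\tau=\tau_\alpha(m)$. There are probability measures $G^-$ on $[0,1]$ and $G^+$ on $[0,1+\tau]$ with the same first $m$ moments, such that $G^-(\{1\})\ge\alpha$ and $G^+(\{1+\tau\})=\alpha$.*

*Proof.* Take the nodes $x_i=(1+\cos(i\pi/m))/2$ for $0\le i\le m$. Let $a_i$ be the $i$-th Lagrange basis polynomial evaluated at $1+\tau$. Then $f(1+\tau)=\sum_ia_if(x_i)$ whenever $\deg f\le m$. The product formula shows that $a_i$ has sign $(-1)^i$ and that $a_0\ge1$. The choices $f=1$ and $f(x)=T_m(2x-1)$ give $\sum a_i=1$ and $\sum|a_i|=2/\alpha-1$. Therefore
$$G^-=\alpha\sum_{i\text{ even}}a_i\delta_{x_i},\qquad G^+=\alpha\delta_{1+\tau}+\alpha\sum_{i\text{ odd}}|a_i|\delta_{x_i}$$
have the stated properties. ∎

**Lemma A.2.** *Let $\tau>0$ and $V=\max_{b\in[K]}(1-1/b)\tau/(b+\tau)$. For each $\theta\in[0,\infty)^K$ there is a probability vector $\nu(\theta)$ such that*
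$$\max_ky_k-\langle\nu(\theta),y\rangle\le V\sum_ky_k\qquad\text{whenever }\theta\le y\le(1+\tau)\theta.$$

*Proof.* Put $R_k(\nu,y)=y_k-\langle\nu,y\rangle-V\sum_jy_j$. Its coefficients on $y_j$ for $j\ne k$ are negative. If its coefficient on $y_k$ is nonpositive, then $R_k\le0$. Otherwise its maximum over the box is at $y^k=\theta+\tau\theta_ke_k$. By the minimax theorem, it suffices to show that $\min_\nu\sum_k\mu_kR_k(\nu,y^k)\le0$ for every probability vector $\mu$.

Let $s_j=\theta_j(1+\tau\mu_j)$, $s=\max_js_j$ and $\psi(u)=(1+\tau)u/(1+\tau u)$. The minimum equals
$$\sum_js_j\big(\psi(\mu_j)-V\big)-s.$$
Let $b$ be the number of indices with $\psi(\mu_j)>V$. If $b=0$, we are done. Otherwise, since $\psi$ is concave and increasing, the expression is at most $sb\,[\psi(1/b)-1/b-V]$. This is nonpositive because $\psi(1/b)-1/b=(1-1/b)\tau/(b+\tau)$. Choosing the solution of smallest norm makes $\nu$ measurable. ∎

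### A.3 Proof of Theorem 4.1

**Upper bound.** Let $p^{(r)}_{Zk}(x)$ be the conditional mean of $p_{Zk}(X)$ on the dyadic cube of level $r$ containing $x$. For $j\le n$, the moment $\mathbb E_Z[p^{(r)}_{Zk}(x)^j]$ is the probability that the first $j$ cases all have $Y=k$, given that they all fall in this cube. It is therefore determined by $Q$. By martingale convergence, Fubini's theorem and bounded convergence, it tends to $\mathbb E_Z[p_{Zk}(x)^j]$ for almost every $x$.

Let $\tau=\tau_\alpha(n)$. Let $\theta_k(x)$ be the supremum of the rational $\theta\in(0,1]$ with $\mathbb E_Z\,g_n(p_{Zk}(x)/\theta-1)>1$, taking $\sup\emptyset=0$. This is determined by $Q$. By (4) and (5), $\theta_k\le l_k\le(1+\tau)\theta_k$. Predict according to $\nu(\theta(x))$. Lemma A.2 and $\sum_kl_k\le1$ give $\mathcal E\le\Psi_\alpha(n)$.

**Lower bound.** Take a single feature value, and let $b\ge2$ attain the maximum defining $\Psi_\alpha(n)$. For $k\in[b]$, draw the coordinates of $p_Z$ independently by
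$$(b+\tau)p_{Zk}\sim G^+,\qquad(b+\tau)p_{Zj}\sim G^-\quad(j\in[b]\setminus\{k\}),\qquad p_{Zj}=0\quad(j>b),\tag{6}$$
using Lemma A.1 with $m=n$. Each of these $b$ instances has coverage $\alpha$ and $\sum_jl_j=1$.

The probability of any sequence of $n$ outcomes is a polynomial of degree at most $n$ in $p_Z$. All $b$ instances therefore have the same law $Q$. The classifier $t_Q$ gives probability at most $1/b$ to some $k\in[b]$. On that instance, every other prediction loses at least $\tau/(b+\tau)$. ∎

## B Supplements for Exact Minimax Risk

### B.1 Two Tools

**A variance identity.** Suppose the $\xi_{zi}$ have mean $p$ and variance $\sigma^2$. The statistic $U_z[f]$ is the unique symmetric multi-affine polynomial in $\xi_{z1},\dots,\xi_{zn}$ that equals $f$ on the diagonal. It can therefore also be computed from the Taylor coefficients of $f$ at $p$ and the centered variables $\xi_{zi}-p$. Distinct products of these variables are orthogonal, so
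$$\operatorname{Var}U_z[f]=\sum_{j\ge1}\Big(\frac{f^{(j)}(p)}{j!}\Big)^2\frac{\sigma^{2j}}{\binom nj}.\tag{7}$$

**Reduction to one cell.** Let $X$ be uniform on $[d]$ and $\phi(x)=e_x$. Let $\Pi$ be a prior on a class $k$ and the labeling probabilities in one cell. Let $E$ be an event on which coverage holds and every prediction other than $k$ loses at least $\zeta$. Let $e_*$ be the Bayes error under $\Pi$ for guessing $k$ from that cell's data. These data consist of $n_z\sim\mathrm{Bin}(n,1/d)$ outcomes from each decision-maker. Then
$$\mathfrak M\ge\zeta\,\big(e_*-\Pi(E^c)\big).\tag{8}$$

To see this, draw the cells independently from $\Pi(\cdot\mid E)$ and fix a cell $x$. Replacing its prior by $\Pi$ changes its error probability by at most $\Pi(E^c)$. Given which cases fall in $x$, the data from other cells are independent of the parameters and outcomes in $x$. The error probability under $\Pi$ is thus at least $e_*$. Averaging over $x$ proves (8).

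### B.2 Proof of Theorem 5.2

**Upper bound.** Fix $x$. For each $k$ and $j\le m$, estimate $J^{-1}\sum_zp_{zk}(x)^j$ by $J^{-1}\sum_zU_z[p^j]$. The sequence $\log N_i$ is concave on $\{0,\dots,n\}$, and $N_0=J$. By (7), the variance is at most
$$\sum_{i=1}^j\binom ji^2\frac1{N_i}\le\frac{4^m}{J\wedge N_m}.$$
By Chebyshev's inequality, all $Km$ errors are at most $\delta(\delta/7)^m$, except with probability at most $K(20/\delta)^{2m+2}/(J\wedge N_m)$. We work on this event.

For $\theta\in[0,1]$, let $f_\theta(p)=g_m((p-\theta)/(\theta+\delta))$. This equals $T_m(a+a'p)$ with $|a|\le1$ and $0<a'\le2/\delta$. The recurrence $T_{j+1}(y)=2yT_j(y)-T_{j-1}(y)$ bounds the sum of its absolute coefficients by $(3+4/\delta)^m\le(7/\delta)^m$. Hence $J^{-1}\sum_zU_z[f_\theta]$ is within $\delta$ of its mean for every $\theta$.

Let $\hat\theta_k$ be the supremum of the $\theta\in[0,1]$ at which this statistic exceeds $1+\delta$, taking $\sup\emptyset=0$. Put $\tau=\tau_{\alpha_-}(m)$. By (5), $\hat\theta_k\le l_k$. If $q_k-\theta>\tau(\theta+\delta)$, then (4) and (5) show that the mean exceeds $2\alpha/\alpha_--1=1+2\delta$. Therefore
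$$q_k\le(1+\tau)\hat\theta_k+\tau\delta.$$

Predict according to $\nu(\hat\theta)$, and let $y_k=l_k\wedge(1+\tau)\hat\theta_k$. Lemma A.2 applies to $y$. Moreover, $\sum_ky_k\le1$ and $0\le l_k-y_k\le l_k-q_k+\tau\delta$. The loss at $x$ is thus at most $\Psi_{\alpha_-}(m)+\tau\delta+\sum_k(l_k-q_k)$. Off the event it is at most one. Integrating over $x$ gives the bound.

**Lower bound.** Use (6) with $(\alpha_+,m)$ in place of $(\alpha,n)$. Draw $k$ uniformly from $[b]$, and then draw the $J$ decision-makers independently. Let $E$ be the event that, for each class in $[b]$, at least $\alpha J$ of them take the top value. Hoeffding's inequality gives $\Pi(E^c)\le Ke^{-2\delta^2\alpha^2J}$.

If every $n_z\le m$, moment matching makes the data independent of $k$. A union bound gives $\mathbb P(\max_zn_z>m)\le N_{m+1}$. Hence $e_*\ge(1-1/b)(1-N_{m+1})$. Apply (8) with $\zeta=\tau_{\alpha_+}(m)/(b+\tau_{\alpha_+}(m))$, and use $1-1/b\ge1/2$. ∎

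### B.3 Proof of Corollary 5.3

For part 1, take the limit in Theorem 5.2 and then let $\delta\to0$.

For part 2, write $L=\log J$ and $\lambda=n/d=o(L)$. The inequality $1\le N_{m_*}\le J(e\lambda/m_*)^{m_*}$ forces $m_*=o(L)$. Fix $\epsilon\in(0,1)$ and a small $\delta$.

For $m=\lceil(1-\epsilon)m_*\rceil$, concavity gives $\log N_m\ge(1-m/m_*)L\ge\epsilon L/2$ eventually. The last term of the upper bound in Theorem 5.2 is then $o(m_*^{-2})$.

Now take $m=n\wedge\lfloor(1+\epsilon)m_*\rfloor$. If $m=n$, then $N_{m+1}=0$. Otherwise, concavity and $N_{m_*+1}<1$ give
$$\log N_{m+1}\le L\Big(1-\frac{m+1}{m_*+1}\Big)\to-\infty.$$
Apply (1) to both bounds, and let $\epsilon,\delta\to0$. ∎

### B.4 Proof of Proposition 5.4

Let $X$ be uniform on $\{-1,1\}^d$, and write $\chi_S(x)=\prod_{i\in S}x_i$. Let $\mathcal F$ consist of $0$, $1/3$ and all functions $1/3\pm\varepsilon\chi_S$. Draw independent uniform subsets $S_1,S_2,\dots$ of $[d]$. Under hypothesis $k\in\{1,2\}$, set
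$$p_{zk}=\tfrac13+(-1)^z\varepsilon\chi_{S_{\lceil z/2\rceil}},\qquad p_{z,3-k}=\tfrac13,$$
and set the other classes to zero. At each $x$, at least $\lfloor J/2\rfloor\ge J/3$ decision-makers attain $l_k=1/3+\varepsilon$. Any prediction other than $k$ loses at least $\varepsilon$.

Let $P_0$ be the law under which outcomes are uniform on $\{1,2,\mathrm{NaN}\}$ and independent of the features. For one case, the likelihood ratios indexed by $S$ and $S'$ have inner product $1+6\varepsilon^2\mathbb I\{S=S'\}$ under $P_0$. The law $P_k$ of all the data therefore satisfies
$$1+\chi^2(P_k,P_0)\le\big(1+2^{-d}e^{12n\varepsilon^2}\big)^J\le\exp(Je^{-d/2})\le e^{1/5}.$$
Thus $\mathrm{TV}(P_k,P_0)\le1/4$ and $\mathrm{TV}(P_1,P_2)\le1/2$. At every $x$, the average error probability is at least $1/4$. ∎

## C Supplements for Rate-optimal Learning

### C.1 Analysis of Algorithm 1

**Lemma C.1.** *Let $b_j=(2m)^{2j}/(2j)!$. For $s\ge0$ and $-1\le u\le s$,*
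$$|g_m^{(j)}(u)|/j!\le b_je^{2m\sqrt s}.$$
*If $\Lambda>0$ and $1\le m\le M(n,d,\Lambda)/40$, then $\sum_{j=0}^mb_j^2d^j/\binom nj\le e^{7\Lambda/40}$.*

*Proof.* We use the classical bound
$$\max_{[-1,1]}|T_m^{(j)}|=T_m^{(j)}(1)=\prod_{i=0}^{j-1}\frac{m^2-i^2}{2i+1}$$
(Rivlin, 1990). It proves the first claim for $u\le0$ and shows that the coefficient of $u^j$ in $g_m$ lies in $[0,b_j]$. For $u>0$, the inequality $\binom{j+i}j\le\binom{2j+2i}{2j}$ gives
$$\frac{g_m^{(j)}(u)}{j!}\le\sum_ib_{j+i}\binom{j+i}ju^i\le b_j\sum_ib_iu^i\le b_je^{2m\sqrt u}.$$

For $j\ge1$ we have $b_j\le(em/j)^{2j}$ and $\binom nj\ge(n/j)^j$. The $j$-th summand is therefore at most $(e^4m^4/(\lambda j^3))^j$.

If $\lambda>\Lambda$, this is at most $((\Lambda/30)^j/j!)^3$, so the sum is at most $e^{\Lambda/10}$. If $\lambda\le\Lambda$, then $m\le\Lambda$ and the summand is at most $(e^4\Lambda/\lambda)^m(m^j/j!)^3$. The sum is then at most $(e\Lambda/\lambda)^{7m}\le e^{7\Lambda/40}$. ∎

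**Lemma C.2.** *In Algorithm 1, let $l$ be the largest mean and $q$ the $\lceil\alpha J\rceil$-th largest. If $m\ge1$, then with probability at least $1-CL^2/\sqrt J$,*
$$q-2\log^2(16/\alpha)/m^2\le\hat l\le l.$$
*In all cases, $\mathbb E|\hat l-l|\le l-q+C(1\wedge A^2/M^2)$.*

*Proof.* If $m=0$, then $M<40$ and the last claim is trivial. Suppose $m\ge1$, and note that $hM^2\le L^2$. Bernstein's inequality gives $\mathbb P(|\tilde l-l|>s)\le2Je^{-\lambda s^2/4}$ for $s\le1$. Hence
$$\mathbb P(|\tilde l-l|>3h)\le2/J,\qquad\mathbb E(\tilde l-l)^2\le Ch^2.$$

At most $12hm^2+1\le L^2$ points of $\Theta$ lie within $6h$ of $l$. At each of them, (7) and Lemma C.1 give
$$\operatorname{Var}\hat F(\theta)\le J^{-1}e^{4m\sqrt{6h}+7L/40}\le J^{-1+17/40}\le J^{-1/2}.$$
So, with probability at least $1-CL^2/\sqrt J$, we have $|\tilde l-l|\le3h$ and $|\hat F-\mathbb E\hat F|\le1$ at all these points. We work on this event.

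Every grid point accepted in Step 4 has $\mathbb E\hat F(\theta)>1$, so $\theta<l$ by (5). Also $(\tilde l-3h)^+\le l$. Thus $\hat l\le l$.

Let $r=\log^2(16/\alpha)/m^2$. If $q<r$, the lower bound is trivial. Otherwise let $\theta$ be the largest grid point not exceeding $q-r$, so that $\theta\ge q-2r$. By (4) and (5), $\mathbb E\hat F(\theta)\ge7$. Since $\theta\le l\le\tilde l+3h$, either $\theta<\tilde l-3h$ or $\theta$ is accepted. In both cases $\hat l\ge\theta$.

Finally, $|\hat l-\tilde l|\le3h$ always holds. By Cauchy–Schwarz, the complementary event contributes at most $ChLJ^{-1/4}\le CL^3J^{-1/4}/M^2\le C/M^2$ to $\mathbb E|\hat l-l|$. The bounds $r\le CA^2/M^2$ and $|\hat l-l|\le1$ complete the proof. ∎

### C.2 Proof of Theorem 6.1

The upper bound follows from Lemma C.2 and the inequality $\max_kl_k-l_{\hat t}\le\sum_k|\hat l_k-l_k|$. We prove the lower bound in four steps.

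**Step 1: The prior.** Put
$$\beta=\alpha^{1/200},\qquad y=\frac L{\lambda\wedge L},\qquad M_1=\frac L{\log(ey)},\qquad m=n\wedge\lceil9M_1\rceil,\qquad\tau=\tau_\beta(m).$$
Take $G^\pm$ from Lemma A.1 for $(\beta,m)$. Let $H^\pm$ be their images under $u\mapsto a+hu/(2+2\tau)$, where $a$ is chosen so that the two top atoms $\eta^\pm$ sum to one. Both measures are supported in an interval of length $h/2$ containing $1/2$, and
$$\zeta:=\eta^+-\eta^-=\frac{h\tau}{2(1+\tau)}.$$

Divide the decision-makers into two groups, each of size at least $2J/5$. Members of group $j\in\{1,2\}$ label only class $j$. Draw $k$ uniformly from $\{1,2\}$. In group $j$, draw $p_{zj}$ independently from $H^+$ if $j=k$ and from $H^-$ otherwise.

**Step 2: Coverage.** Let $E$ be the event that each group has at least $\alpha J$ members at its top atom. In a group of size $J'$, this count dominates $\mathrm{Bin}(J',\beta)$. Since $\alpha/\beta\le0.26$, we have $\alpha J\le0.65\beta J'$. By Chebyshev's inequality and $1/J\le\alpha$, each group fails with probability at most
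$$\frac{21(1-\beta)}{\beta J}\le21\alpha(e^{A/200}-1)\le\frac{21A}{200}e^{-199A/200}\le\frac{21}{199e}<0.04.$$

**Step 3: Indistinguishability.** Code $s$ Bernoulli$(p)$ outcomes as signs $\sigma_i$. Their density with respect to uniform signs is $\prod_i(1+(2p-1)\sigma_i)$, and $|2p-1|\le h$. Expand this product and use moment matching and orthogonality. The squared total variation distance between the mixtures under $H^+$ and $H^-$ is at most $\sum_{j>m}\binom sjh^{2j}$.

Averaging over $s\sim\mathrm{Bin}(n,1/d)$ gives $\sum_{j>m}\binom nj(h^2/d)^j$. This is zero if $m=n$. Otherwise each index satisfies $j\ge9M_1$. Using $\lambda h^2=L/y$ and $\log(ey)\le2\sqrt y$, we obtain
$$\sum_{j>m}\binom nj\Big(\frac{h^2}d\Big)^j\le\sum_{j\ge9M_1}\Big(\frac{eL}{yj}\Big)^j\le\sum_{j\ge9M_1}(ey)^{-j/2}\le2.55\,J^{-9/2}.$$
Summing total variation distances over decision-makers gives at most $1.6J^{-5/4}\le0.3$. Thus $e_*\ge0.35$, and (8) yields $\mathfrak M\ge\zeta/4$.

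**Step 4: The size of the gap.** We have $\tau\ge(A/(400m))^2$ and $1\le A\le L$. If $\lambda\le L$, then $h=1$ and $m\le10\max\{M,1\}$. If $\lambda>L$, then $h=L^2/M^2$ and $m\le10L$. In both cases $\zeta\ge c(1\wedge A^2/M^2)$. ∎

### C.3 Proof of Theorem 6.2

We use a standard consequence of symmetrization and the VC entropy bound (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8). For independent pairs $(c_i,V_i)$ and a countable class of sets $B$ of VC dimension at most $v$,
$$\mathbb E\sup_B\Big|\sum_i\big(c_i\mathbb I\{V_i\in B\}-\mathbb E[c_i\mathbb I\{V_i\in B\}]\big)\Big|\le C\Big(v\sum_i\mathbb Ec_i^2\Big)^{1/2}.\tag{9}$$

**Step 1: The population weights.** With a sufficiently large constant, the condition on $\varepsilon$ gives $n\ge3$ and $m\le M(n',1,\Lambda)/40$. In particular, the degree used by Algorithm 1 is at least $m$.

Let $q\ge\bar l-\varepsilon$ be the $\lceil\alpha J\rceil$-th largest $\pi_z$. By Lemma C.2, $q-2\varepsilon\le\hat l\le\bar l$ except with probability $CL^2/\sqrt J$. Condition on first parts for which this holds. Then
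$$q-\theta\ge\varepsilon,\qquad0<\bar l-\theta\le5\varepsilon.$$

Put $u_z=\pi_z-\theta\in[-1,5\varepsilon]$, $\omega_z=\omega(u_z)$ and $W=J^{-1}\sum_z\omega_z$. The weights $\omega_z$ are nonnegative, because $g_m\le1$ on $[-1,0]$ and $g_m\ge1$ on $[0,\infty)$. By (4) and (5),
$$J^{-1}\sum_z\omega_zu_z=J^{-1}\sum_zg_m(u_z)-1\ge6.$$
Since $u_z\le5\varepsilon$ and $\Delta_z=\bar l-\theta-u_z$, it follows that
$$W\ge1/\varepsilon,\qquad J^{-1}\sum_z\omega_z\Delta_z\le5\varepsilon W.\tag{10}$$

**Step 2: Noise in the weights.** Let $R=e^{2m\sqrt{5\varepsilon}}$. The identity $\omega(u)=\int_0^1g_m'(su)\,ds$ and Lemma C.1 give
$$|\omega^{(j)}(u_z)|/j!\le b_{j+1}R\le2m^2b_jR.$$
Differentiating $u\,\omega(u)=g_m(u)-1$ then gives $|u_z\,\omega^{(j)}(u_z)|/j!\le2b_jR$ for $j\ge1$.

Since $m\sqrt\varepsilon\le\log(16/\alpha)+1$ and $\Lambda\ge28A$, we have $\varepsilon m^2\le C\Lambda^2$ and
$$R^2e^{7\Lambda/40}\le Ce^{9A+7\Lambda/40}\le Ce^{\Lambda/2}.$$
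Now (7), Lemma C.1 and $\Delta_z\le5\varepsilon+|u_z|$ yield
$$\mathbb E\,\Omega_z^2\le Cm^4e^{\Lambda/2},\qquad\Delta_z^2\operatorname{Var}\Omega_z\le C\Lambda^4e^{\Lambda/2}.\tag{11}$$
For $\hat W=J^{-1}\sum_z\Omega_z$, Chebyshev's inequality gives $\mathbb P(\hat W<W/2)\le C\Lambda^4e^{-\Lambda/2}$.

**Step 3: Uniform convergence.** Let $a(t)=\mathbb E\,l_{t(X)}(X)$ and $a_z(t)=\mathbb E\,p_{z,t(X)}(X)$. Let $\hat a_z(t)$ be the frequency of $Y=t(X)$ in the third part. We can write $a(t)-a_z(t)=\Delta_zQ_z(B_t)$, where $B_t$ is the graph of $t$ and $Q_z$ is the probability measure
$$Q_z(dx,k)=\frac{l_k(x)-p_{zk}(x)}{\Delta_z}\,\mathbb P_X(dx).$$
If $\Delta_z=0$, choose $Q_z$ arbitrarily. The objective decomposes as
$$\frac1J\sum_z\Omega_z\hat a_z(t)=\hat Wa(t)-\frac1J\sum_z\omega_z\Delta_zQ_z(B_t)+\rho(t),$$
where
$$\rho(t)=\frac1J\sum_z\Omega_z\big(\hat a_z(t)-a_z(t)\big)-\frac1J\sum_z(\Omega_z-\omega_z)\Delta_zQ_z(B_t).$$

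Apply (9) to the first sum in $\rho$, conditionally on the weights. For the second sum, draw independent $V_z\sim Q_z$. Jensen's inequality lets us replace $Q_z(B_t)$ by $\mathbb I\{V_z\in B_t\}$, and (9) applies because the resulting summands are centered. Using (11) and $m^4/n'\le\Lambda^3$, we get
$$\mathbb E\sup_t|\rho(t)|\le C\sqrt{v/J}\,\Lambda^2e^{\Lambda/4}=C\Lambda^2e^{-\Lambda/4}.$$

Thus, with overall probability at least $1-Ce^{-\Lambda/8}$, we have (10), $\hat W\ge W/2$ and $\sup_t|\rho(t)|\le1$. On this event, every $t\in\mathcal H$ satisfies
$$\hat W\big(a(t)-a(\hat t)\big)\le5\varepsilon W+2\le7\varepsilon W.$$
Hence $\mathcal E(\hat t)-\mathcal E(t)=a(t)-a(\hat t)\le14\varepsilon$.

**Step 4: The lower bound.** Take $H^\pm$ from Section C.2 with $d=1$. Choose a sign uniformly and draw $p_1,\dots,p_J$ independently from the corresponding measure. Set $p_{z1}=2p_z/3$ and $p_{z2}=1/3$. This instance is realized monotonically with $\eta=(2/3,1/3,0,\dots,0)$. Everyone labels class 2, and decision-maker $z$ labels class 1 when a uniform unobserved score is below $p_z$.

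Each outcome is a fixed randomization of a Bernoulli$(p_z)$ variable. By Step 3 of Section C.2, the two data laws are within $0.3$ in total variation. By Step 2 there, coverage fails with probability less than $0.04$. On the coverage event, $l_1-l_2=\pm\zeta/3$ according to the sign. Every learner therefore loses at least $\zeta/3$ with probability at least $0.35-0.04>1/4$ on some instance with coverage. Step 4 of Section C.2 with $d=1$ gives the stated bound. ∎
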